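\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{Where greedy moves can go\\ in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one configuration of the Gaussian Sherrington-Kirkpatrick model
can be reached from another by single spin flips that all lower the energy.
For a pair chosen independently of the disorder, an energy drop of
$n^{1/2+\eta}$ suffices, outside an event of superpolynomially small
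probability. Hence, for almost every pair, the lower configuration can be
reached from the higher one. With high probability a drop of $\eps n^{3/2}$
suffices for all pairs at once, provided the start lies above
$-(e_0-\eps)n^{3/2}$ and the target below $(e_0-\eps)n^{3/2}$. Here
$-e_0\approx-0.286$ is the first moment threshold for the highest local optimum.
\end{abstract}

\section{Greedy moves and accessibility}

Let $(W_{ij})_{1\le i<j\le n}$ be independent standard normal variables, and
put $W_{ji}=W_{ij}$ and $W_{ii}=0$. The Sherrington-Kirkpatrick model \cite{SK}
gives a configuration $\sigma\in\{-1,+1\}^n$ the energy
\[
H(\sigma)=\sum_{i<j}W_{ij}\sigma_i\sigma_j .
\]
Flipping spin $i$ lowers the energy by $2g_i(\sigma)$, where
$g_i(\sigma)=\sigma_i(W\sigma)_i$. The flip is a \emph{greedy move} if
$g_i(\sigma)>0$, and $\sigma$ is a \emph{local optimum} if it admits no greedy
move. We write $\sigma\to\tau$, and call $\tau$ \emph{accessible} from
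$\sigma$, if some sequence of greedy moves leads from $\sigma$ to $\tau$. A spin
may be flipped any number of times along the way.

Addario-Berry, Devroye, Lugosi and Oliveira \cite{ADLO} showed that the expected
number of local optima is about $e^{0.199n}$, and that a configuration
conditioned to be locally optimal has energy close to $-0.506\,n^{3/2}$. They
left open how this value relates to the outcome of greedy moves. The outcome
depends on which move is chosen at each step, and our subject is the set of all
possible outcomes, that is, the partial order $\to$.

For distinct configurations, $\sigma\to\tau$ forces $H(\tau)<H(\sigma)$. With
exponentially many local optima in the way, one might expect this condition to
be far from sufficient. We show that it is sufficient for almost all pairs, and
nearly sufficient for all pairs in an explicit range of energies.

\subsection{Results}

\begin{theorem}\label{thm:typical}
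For every $\eta>0$ and $A>0$, all large enough $n$, and all deterministic
$\sigma,\tau\in\{-1,+1\}^n$,
\[
\PROB\left\{H(\sigma)-H(\tau)\ge n^{1/2+\eta}\ \text{ and }\
\sigma\not\to\tau\right\}\le n^{-A}.
\]
\end{theorem}

A single typical flip changes the energy by an amount of order $n^{1/2}$. So
greedy moves can cross the cube and land on a prescribed target while spending
hardly more than that. If $\sigma$ and $\tau$ differ in $k$ places, then
$H(\sigma)-H(\tau)$ is centered normal with variance $4k(n-k)$. Therefore
\[
\PROB\{\sigma\to\tau\}\longrightarrow\tfrac12
\]
whenever $\min(k,n-k)\ge n^{\delta}$ for a fixed $\delta>0$. In particular,
with high probability, the order $\to$ agrees with the order of the energies on
all but a vanishing fraction of pairs.

Theorem~\ref{thm:typical} says nothing about configurations that depend on $W$,
such as local optima. To treat these we need a constant. Let $\Phi$ be the
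standard normal distribution function, and for $x>0$ let
\[
R(x)=\frac{x^2}{4}-\sup_{\lambda\in\R}
\Big(\lambda x-\frac{\lambda^2}{2}-\log(2\Phi(\lambda))\Big).
\]
For $x\ge\sqrt{2/\pi}$ this is the function maximized in \cite{ADLO}. The
supremum is the Cram\'er rate function of the absolute value of a standard
normal variable. Thus $R$ increases from $-\infty$ to $1/(2\pi)$ on
$(0,\sqrt{2/\pi}]$. We denote its zero in this interval by $2e_0$. Numerically,
$e_0\approx0.286$.

\begin{theorem}\label{thm:all}
For every $\eps>0$, with probability tending to one, $\sigma\to\tau$ holds for
all pairs of configurations such that
\[
H(\sigma)\ge-(e_0-\eps)n^{3/2},\qquad H(\tau)\le(e_0-\eps)n^{3/2},\qquad
H(\sigma)-H(\tau)\ge\eps n^{3/2}.
\]
\end{theorem}

By Lemma~\ref{lem:unstable} below, with high probability all local optima lie
below $-(e_0-\eps/2)n^{3/2}$. Hence every start above $-(e_0-\eps)n^{3/2}$ can
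be led to every local optimum, the ground state included.

We comment on how far these statements are optimal. Dandi, Gamarnik and
Zdeborov\'a \cite[Theorem 6]{DGZ} find, for small $\gamma>0$, configurations in
which nearly all spins have $g_i\le-\gamma\sqrt n$, at energies up to a first
moment threshold that tends to $-e_0n^{3/2}$ as $\gamma\downarrow0$. We check in
the appendix that greedy moves can barely lower the energy of such a
configuration. Granted their result, $e_0$ cannot be replaced by any larger
number in Theorem~\ref{thm:all}. Their second moment computation rests on a
numerical verification, and neither of our theorems uses it.

We do not prove that the exponent $1/2$ in Theorem~\ref{thm:typical} is optimal.
It is the natural barrier, for the following reason. The expected number of
greedy paths from $\sigma$ that flip $k\le n/2$ distinct spins once each, with
total drop at most $\Delta$, is at most $n^k\,n^{-k/2}\Delta^k/k!$. So such a
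path needs a drop of order $\sqrt n$ to travel a distance of order $n$.

\subsection{Local search and accessibility percolation}

Greedy moves are the steps of local search for weighted MaxCut. Angel, Bubeck,
Peres and Wei \cite{ABPW} proved that, with high probability, every sequence of
them has polynomial length. The range of energies of local optima was computed,
non-rigorously, by Bray and Moore \cite{BM}.

The existence of monotone paths is studied in evolutionary biology under the
name of accessibility percolation; see Krug and Oros \cite{KO} for a survey.
The closest results that we know of concern independent energies. Shortest
paths were treated there by Hegarty and Martinsson \cite{HM}, and general paths
by Berestycki, Brunet and Shi \cite{BBS}, Martinsson \cite{Ma} and Li \cite{Li}.
In that model a path between distant points must descend through a fixed
fraction of all the energy values, and fewer than four percent of the ordered
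pairs are accessible \cite[(21) and (25)]{KO}. For the usual NK landscapes with
interactions of bounded order, monotone paths across the cube are exponentially
unlikely \cite{HSFK}. Theorem~\ref{thm:typical} shows that the
Sherrington-Kirkpatrick model attains the largest possible proportion, one half.

Both proofs grow a descending path from the start and an ascending path from the
target until the two meet. Auxiliary spins with almost no local field are
flipped on both paths, and are chosen so as to steer the fields of the spins on
which the paths still disagree. We select them in Section~\ref{sec:near} with
the soft local times of Popov and Teixeira \cite{PT}. Lemma~\ref{lem:connect} is
a quantitative form of the deformation argument of critical point theory.

Throughout, $\ell=\log n$ and $n$ is large. A probability is \emph{negligible}
if it is $o(n^{-A})$ for every $A$. The letters $c,C$ denote positive constants
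that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator
norm. We extend $H$ to $\R^n$ by $H(x)=\frac12\ip{x}{Wx}$. The vector $x_S$
equals $x$ on $S$ and zero elsewhere, and $x^S=x-2x_S$. For a configuration $x$,
\begin{equation}\label{eq:flip}
H(x)-H(x^S)=2\sum_{i\in S}g_i(x)-4H(x_S).
\end{equation}
The standard concentration inequalities that we use are found in \cite{BLM}.

\section{Joining two nearby configurations}\label{sec:near}

This section contains the main step towards Theorem~\ref{thm:typical}. Fix
$\gamma\in(0,1/100]$ and let $N=\lceil n^{1-2\gamma}\rceil$. Fix a configuration
$z$ and sets $J\subset E\subset[n]$ with $|E|\le4n^{1-6\gamma}$. Let $\F$ be
generated by the entries $W_{ij}$ with $i,j\in E$ not both in $J$, and by the
sums $\sum_{j\notin E}W_{ij}z_j$ for $i\in E$.

\begin{proposition}\label{prop:near}
Let $x,x'$ be $\F$-measurable configurations that agree with $z$ outside $J$.
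Uniformly in these data, the probability is negligible that $x\not\to x'$ and
\begin{equation}\label{eq:hyp}
\|Wx\|_\infty\le\sqrt n\,\ell^4,\qquad n^{1/2+\gamma}\le H(x)-H(x')\le N .
\end{equation}
\end{proposition}

Condition on $\F$ and write $x'=x^K$. Put $b_i=g_i(x)/2$ and
$w_{ij}=-x_ix_jW_{ij}$. The $w_{ij}$ with $i,j\in K$ are still independent
standard normal variables. By \eqref{eq:flip},
\[
Y(S):=\frac{H(x)-H(x^S)}4=\sum_{i\in S}b_i+\sum_{\{i,j\}\subset S}w_{ij}.
\]
We grow two sets, the \emph{sides} $P$ and $Q$, one element at a time, starting
from $P=\emptyset$ and $Q=K$. An addition to $P$ is \emph{legal} if it increases
$Y(P)$, and an addition to $Q$ is legal if it decreases $Y(Q)$. If legal
additions lead to $P=Q$, then $x\to x'$: make the additions to $P$, and then
undo the additions to $Q$ in reverse order.

Spins outside $K$ are brought in by \emph{recruitment}. To recruit, we name a
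side $S$ and a law on $\R^{P\cup Q}$. We receive a new element $j$, which is
added to $S$. Given the past, $(w_{ij})_{i\in P\cup Q}$ has the named law. The
change $b_j+\sum_{i\in S}w_{ij}$ in $Y(S)$ is independent of this vector, and is
uniform on $(0,N^{-1/2})$ if $S=P$ and on $(-N^{-1/2},0)$ if $S=Q$. Recruitment
is thus always legal. The next lemma, proved in
subsection~\ref{sub:recruit}, says that the matrix $W$ can supply the recruits.

\begin{lemma}\label{lem:recruit}
Consider a procedure that knows $\F$ and $(W_{ij})_{i,j\in J}$, only adds
elements to $P$ and $Q$, and recruits at most $9N$ times. Suppose that each
named law has a density with respect to the standard Gaussian law, and that
under the named law this density exceeds $n^{\gamma/4}$ with negligible
probability. Then the procedure can be coupled with $W$ so that, up to a
negligible probability, the recruits are distinct spins outside $E$ carrying
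their true values of $b$ and $w$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:near}]
All bounds below hold on \eqref{eq:hyp} up to a negligible probability. Let
$L=\lceil\ell^{10}\rceil$. By \eqref{eq:flip} and \eqref{eq:hyp} we may assume
$|K|\ge L$. Fix $Z\subset K$ with $|Z|=L$. These spins will be added to $P$ last.

A spin is \emph{waiting} if it lies in exactly one side. Put $s_i=1$ on
$Q\setminus P$ and $s_i=-1$ on $P\setminus Q$. The \emph{position} $p_i$ of a
waiting spin is the change in $Y$ caused by \emph{admitting} it, that is, by
adding it to the side that lacks it. Admission is legal when $s_ip_i>0$. The
spins outside $Z$ that wait for a given side form the \emph{queue} of that side.
When $j$ enters a side, the position of each $i$ waiting for that side grows by
$w_{ij}$. A recruit $j$ joins the queue of the other side, at position
\begin{equation}\label{eq:birth}
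p_j=\pm\sum_{i\text{ waiting}}s_iw_{ij}+O(N^{-1/2}).
\end{equation}

\emph{The schedule.} First recruit $N$ spins to $P$ and $N-|K\setminus Z|$ spins
to $Q$, naming the standard Gaussian law. Both queues then have $N$ members.
Next come epochs $e=0,1,2,\ldots$. During an epoch, each member of a queue is
\emph{active}, \emph{resting}, or \emph{new}; the new ones are those recruited
in that epoch. When the epoch ends, resting spins become active, and the
remaining active spins and the new spins become resting.

In epoch $0$ everybody starts resting, and there are $T_0=N$ rounds. In each
round one spin is recruited to each side. In epoch $e\ge1$ each queue starts
with $a_e$ active and $a_{e+1}$ resting spins, and there are
$T_e=\lfloor a_e/900\rfloor$ rounds. In each round each side recruits one spin
and then admits two active spins, one after the other. Thus $a_1=a_2=N$ and
$a_{e+2}=a_e-T_e$. The spin admitted is the first active one with
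\[
0<s_ip_i<\delta_e:=\ell^2/\sqrt{T_e}.
\]
If there is none we record a failure and admit the first active spin anyway.
We stop before the first epoch with $a_e\le L$. Since $\sum_{e\ge1}T_e\le2N$,
there have been at most $8N$ recruits.

The law named in an epoch is Gaussian with identity covariance and the following
mean $\mu$. If $i$ is resting in the queue of the recruiting side, then
$\mu_i=-p_i^0/T_e$, where $p_i^0$ is its position at the start of the epoch. On
$Z$ the mean is the constant that makes $\sum_{i\text{ waiting}}s_i\mu_i=0$.
Elsewhere it is zero. Write $w_{ij}=\mu_i+\xi_{ij}$ when $j$ is recruited, and
$\xi_{ij}=w_{ij}$ for $i,j\in K$. If recruits are labelled in order of arrival,
the $\xi_{ij}$ are independent standard normal variables.

\emph{Active positions are independent random walks.} Say that the pair
$\{i,j\}$ is \emph{used} when $j$ enters a side whose queue contains $i$. A pair
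is used at most once, because afterwards $j$ either does not wait or waits for a
side that already contains $i$. At such a moment $w_{ij}=\xi_{ij}$, unless $j$
is being recruited and $i$ is resting. Indeed, if $i$ and $j$ share a queue,
then the later of them to arrive, if not in $K$, was recruited to the other
side, and its mean vanished on this queue.

The means received by a resting spin add up to $-p_i^0$. So the position of an
active spin is the sum of the $\xi_{ij}$ over its uses since the start of the
previous epoch. In particular, admissions depend only on the values of $\xi$ at
pairs already used. It follows that the values of $\xi$ at successive uses are
independent standard normal variables.

\emph{There is no failure.} Fix a queue and an epoch $e\ge1$. From the step at
which an active spin is admitted, continue its walk with auxiliary independent
normal increments. We get $a_e$ independent centered Gaussian walks, whose
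variance stays in $[T_e,2a_e]$ during the epoch. At a given step, the number of
them in the admission window is binomial with mean at least
$\delta_e\sqrt{a_e}/6\ge5\ell^2$. Given the true process, the walks of the spins
already admitted are independent, and the expected number of them in the window
is at most
\[
\sum_{r=1}^{3T_e}\frac{\delta_e}{\sqrt{2\pi r}}\le2\ell^2 .
\]
By Chernoff's bound, the window contains a spin that is still active.

\emph{The means are bounded.} We claim that at the start of epoch $e$ the
resting positions in each queue satisfy
\begin{equation}\label{eq:rest}
\|p^0\|\le CT_e,\qquad\Big|\sum_ip_i^0\Big|\le CT_e\ell .
\end{equation}
We use that a vector of $O(T_e)$ independent centered normal variables, each of
variance $O(T_e)$, satisfies both bounds.

Consider first the spins that were recruited in the previous stage. Since
$\sum s_i\mu_i=0$, the sums in \eqref{eq:birth} are sums of $O(T_e)$ of the
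variables $\xi_{ij}$. Exposing recruits in order shows that these sums are
independent and normal. The increments received afterwards form a second vector
of the same kind.

The positions of the formerly active spins form a subvector of the vector of
walks considered above, which bounds their norm. Their sum is the total of all
true increments of these walks, a centered normal variable of variance
$O(T_e^2)$, minus the positions at admission, which contribute
$O(\sqrt{T_e}\,\ell^2)$.

In epoch $0$ the spins of $K\setminus Z$ have positions $b_i$ plus increments.
By \eqref{eq:hyp}, $\|b_K\|\le N$ and
$\sum_{K\setminus Z}b_i=Y(K)-\sum_{\{i,j\}\subset K}w_{ij}-\sum_Zb_i=O(N)$.
This proves \eqref{eq:rest}.

Consequently $\|\mu\|^2\le C+C\ell^2/L\le C_0$ for a constant $C_0$. If we
abandon the procedure when this bound is violated, the named laws satisfy the
condition of Lemma~\ref{lem:recruit}.

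\emph{Emptying the queues.} After the last epoch, the number $r$ of waiting
spins is between $L$ and $5L$. The argument above shows that the positions
outside $Z$ are $O(L)$. Let $u=s/\sqrt r$. Let $v$ equal $3u$ outside $Z$, and be
constant on $Z$ with $\ip uv=0$. Then $\|v\|\le C$. Recruit $L^4$ further spins
to $P$. On the waiting spins name the law of
\[
v-\alpha u+\xi-\ip{\xi}{u}u ,
\]
where $\xi$ is standard Gaussian and $\alpha$ is independent and uniform on
$[1,2]$. On the other spins name the standard Gaussian law. The condition of
Lemma~\ref{lem:recruit} holds again. Each of these recruits has position
$-\alpha\sqrt r+O(N^{-1/2})<0$, and we admit it to $Q$ at once.

Each such step adds at least $1/\sqrt r$, plus centered normal noise of variance
at most one, to every $s_ip_i$ with $i\notin Z$. At the end these numbers are of
order $L^{7/2}$. All $|w_{ij}|$ are at most $2\ell$, so both queues can now be
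admitted legally in any order. This leaves $Q=P\cup Z$.

\emph{The last spins.} The sum of the absolute changes of $Y(P)$ and $Y(Q)$ so
far is at most
\[
9\sqrt N+\sum_{e\ge1}4T_e\delta_e+\ell^{O(1)}=O(\sqrt N\ell^2)=o(\sqrt n).
\]
Hence
$\sum_{i\in Z}p_i+\sum_{\{i,j\}\subset Z}w_{ij}=Y(Q)-Y(P)\ge n^{1/2+\gamma}/5$.
All means were constant on $Z$, and $P$ now consists of $K\setminus Z$ and all
the recruits. So for $i,i'\in Z$,
\[
p_i-p_{i'}=b_i-b_{i'}+\sum_{j\in P}(\xi_{ij}-\xi_{i'j})=O(\sqrt n\,\ell^4).
\]
It follows that $p_i\ge\sqrt n$ for all $i\in Z$. We may admit these spins in any
order and reach $P=Q$. Lemma~\ref{lem:recruit} completes the proof.
\end{proof}

\section{Moving a block of spins}\label{sec:block}

We turn to Theorem~\ref{thm:all}. Here an estimate must survive a union bound
over all configurations. We show that a move which flips many spins at once, and
lowers the energy enough, can be carried out by greedy moves from most points of
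\emph{every} large subcube on which a certain set of spins is equal to $+1$.

Let $d=\lceil n^{0.96}\rceil$, and fix a family $\mathcal V$ of
$\lfloor n/d\rfloor$ disjoint intervals of length $d$ in $[n]$. Let
$W^\triangle$ be the lower triangular part of $W$. By standard Gaussian bounds,
with high probability, for all $i,j\in[n]$ and $V\in\mathcal V$,
\begin{equation}\label{eq:standard}
\begin{gathered}
|W_{ij}|\le3\sqrt\ell,\qquad \|W\|\le3\sqrt n,\qquad\|W^\triangle\|\le3\sqrt n,\\
\sum_{k\in V}W_{ik}^2\le2d,\qquad |(W\one_V)_i|\le\sqrt n\,\ell .
\end{gathered}
\end{equation}
We also use the Vapnik-Chervonenkis inequality in the following form. Take $m$
independent, identically distributed points in $\R^k$. With probability at least
$1-e^{-2mt^2}$, the empirical measure of every intersection of at most three
half-spaces is within $C\sqrt{k/m}+t$ of its probability.

\begin{proposition}\label{prop:block}
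For every $A\ge1$, the following holds with high probability. Let
$V\in\mathcal V$, and let $F,K$ be disjoint subsets of $[n]\setminus V$ with
$|F|\ge n^{0.98}$ and $|K|\le An^{0.6}$. Fix the spins of $x$ outside $F$, with
$x_j=1$ on $V$. Then, for all but a fraction $n^{-1/2}$ of the choices of $x$ on
$F$, the conditions
\begin{equation}\label{eq:regular}
H(x)-H(x^K)\ge\frac{n^{1.1}}A,\quad
\|(Wx)_K\|\le An^{0.8}\sqrt\ell,\quad
\|(Wx)_V\|^2\le Ad|F|
\end{equation}
imply $x\to x^K$.
\end{proposition}

\begin{proof}
Put $k=|K|$, $\beta=\ell^{-0.6}$ and $\omega=n^{-0.42}$. For $j\in V$ let
$w_j=(x_iW_{ij})_{i\in K}$. With high probability the following hold for all
$V$, $K$ and $x$.
\begin{itemize}
\item[(a)] For all orthonormal $u,v\in\R^K$, at least $\beta d/30$ indices
$j\in V$ satisfy $\ip{w_j}v\ge1$ and $\beta\le\ip{w_j}u\le2\beta$.
\item[(b)] For all distinct $j_1,\ldots,j_t\in V$ with $t\le n^{0.81}$, at most
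$d/\ell$ other indices $j\in V$ satisfy
$\min_{0\le s<t}|\sum_{s<r\le t}W_{jj_r}|\le\omega$.
\end{itemize}
For (a), the set in question has Gaussian measure at least $\beta/17$. Apply the
Vapnik-Chervonenkis inequality and a union bound over the $e^{O(n^{0.6}\ell)}$
choices of $V$, $K$ and $x_K$. For (b), the events for different $j$ are
independent and have probability at most $2\omega\sqrt t\le2n^{-0.015}$. Thus a
given sequence violates (b) with probability at most $e^{-d/100}$, and there are
$e^{o(d)}$ sequences.

\emph{The path.} We flip spins $j_1,\ldots,j_T$ of $V$, then flip $K$ in
increasing order, and then flip $j_T,\ldots,j_1$ back. Let $u=\one/\sqrt k$ and
$S_t=\{j_1,\ldots,j_t\}$. We require of $j=j_{t+1}$ that
\begin{equation}\label{eq:helper}
\ip{w_j}{v_t}\ge1,\qquad\beta\le\ip{w_j}u\le2\beta,\qquad0<g_j(x^{S_t})<\omega,
\end{equation}
for a unit vector $v_t\perp u$ specified below. Then flipping $j$ is greedy.
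Flipping it back later is greedy too, since
$g_j(x^{S_t\cup K})=g_j(x^{S_t})-2\sqrt k\ip{w_j}u<0$.

For $i\in K$ let $G_i(t)$ be the value of $g_i$ once $S_t$ and the elements of
$K$ smaller than $i$ have been flipped. We need all $G_i(T)$ to be positive. We
have $G(t+1)=G(t)-2w_{j_{t+1}}$ and, by \eqref{eq:standard} and
\eqref{eq:regular},
\[
\sum_iG_i(0)\ge\frac{n^{1.1}}{2A},\qquad\|G(0)\|=O(n^{0.8}\sqrt\ell).
\]
Let $y$ be the projection of $G(t)$ on $u^\perp$. Until $\|y\|\le n^{0.62}$ for
the first time, take $v_t=y/\|y\|$. A step changes $\|y\|^2$ by at most
$-4\|y\|+36k\ell$, so $\|y\|$ falls by at least one.

From then on, until $\|y\|_4\le n^{0.47}$, let $v_t$ be the normalized
projection of $(y_i^3)_{i\in K}$ on $u^\perp$. This projection has norm at least
$\|y\|_4^4/\|y\|\ge k^{-1/4}\|y\|_4^3$. So a step changes $\|y\|_4^4$ by at most
\[
-8k^{-1/4}\|y\|_4^3+C\sqrt k\,\|y\|_4^2\,\ell+Ck\ell^2\le-4k^{-1/4}\|y\|_4^3 ,
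\]
and $\|y\|_4$ falls by at least $k^{-1/4}$. The two phases last
$T=O(n^{0.8}\sqrt\ell)$ steps in all. They lower $\sum_iG_i$ by at most
$4\beta\sqrt k\,T=o(n^{1.1})$. At the end the average of the $G_i$ is at least
$c\sqrt n$ and $\|y\|_\infty\le n^{0.47}$. So all $G_i(T)$ are positive.

\emph{Finding the spins $j_t$.} At each step, take the smallest unused $j$ that
satisfies \eqref{eq:helper}. Call $x$ \emph{bad} if \eqref{eq:regular} holds and
at some step there is no such $j$. Condition on all entries of $W$ except those
between $V$ and $F$. Assume that they satisfy (a) and (b) for our $V$ and $K$,
and that the submatrix on $V\cup K$ obeys the first line of \eqref{eq:standard}.
Whether a given $x$ is bad then depends only on $b=((Wx)_j)_{j\in V}$.

Let $f=|F|$. We claim that if $b$ has independent normal coordinates, with any
mean $\mu$ and a common variance in $[f/2,f]$, then $x$ is bad with probability
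at most $p=\exp(-n^{0.03})$.

If $\|\mu\|>(\sqrt A+2)\sqrt{df}$, the last condition in \eqref{eq:regular} has
probability at most $e^{-d/2}$. Otherwise $|\mu_j|\le\ell^{0.4}\sqrt f$ for all
but $o(\beta d)$ indices. The last condition in \eqref{eq:helper} asks that $b_j$
lie in $(a_j,a_j+\omega)$, where $a_j=2(W\one_{S_t})_j$. By the bound on the
operator norm, $|a_j|\le\sqrt f$ for all but $36nt/f=o(\beta d)$ indices. By (b),
for all but $o(\beta d)$ indices this interval is disjoint from the intervals of
the earlier steps.

Together with (a), this leaves at least $\beta d/60$ unused indices that satisfy
the first two conditions in \eqref{eq:helper} and avoid all these exceptions.
The earlier steps have revealed only that their $b_j$ avoid some earlier
intervals. So they succeed independently, each with probability at least
$c\,\omega f^{-1/2}e^{-C\ell^{0.8}}\ge n^{-0.92-o(1)}$. A step therefore fails
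with probability at most $\exp(-n^{0.04-o(1)})$, which proves the claim.

\emph{Uniformity.} Let $m=\lfloor f/4\rfloor$. Call
$\xi^1,\ldots,\xi^m\in\{-1,+1\}^F$ \emph{spread} if each is at squared distance
at least $f/2$ from the span of its predecessors. For a spread sequence of
choices of $x$ on $F$, expose the corresponding vectors $b$ in turn. The claim
shows that all $m$ choices are bad with probability at most $p^m$.

The squared norm of the projection of a uniform $\xi$ on a subspace of dimension
at most $f/4$ has mean at most $f/4$ and variance at most $f/2$. It exceeds $f/2$
with probability at most $8/f$. Hence, if a fraction $n^{-1/2}$ of the choices
are bad, then a fraction at least $(2\sqrt n)^{-m}$ of all sequences are spread
and consist of bad choices. By Markov's inequality this has probability at most
$(2\sqrt n\,p)^m\le\exp(-n^{1.005})$. There are at most $n5^n$ ways to choose
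$V,F,K$ and the spins outside $F$.
\end{proof}

\section{Descending in the solid cube}\label{sec:cube}

We now find a route along which Proposition~\ref{prop:block} can be applied.
Write $h=n^{-3/2}H$ and $|x|=\|x\|/\sqrt n$. On \eqref{eq:standard}, we have
$|h(x)|\le\frac32|x|^2$, and $h$ is $3$-Lipschitz for $|\cdot|$ on $[-1,1]^n$.
The next two lemmas are proved in subsection~\ref{sub:estimates}. The first one
is the only source of the constant $e_0$.

\begin{lemma}\label{lem:unstable}
For every $\eps>0$ there is $c_1>0$ such that, with high probability, for every
configuration $x$ with $h(x)\ge-e_0+\eps/2$, the set
$U(x)=\{i:g_i(x)\ge c_1\sqrt n\}$ has at least $c_1n$ elements.
\end{lemma}

\begin{lemma}\label{lem:hub}
With high probability there is a configuration $\zeta$ such that
$h(\zeta)\le-1/2$ and $\|W\zeta_I\|_\infty\le\sqrt n\,\ell$ for every interval
$I\subset[n]$.
\end{lemma}

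In the rest of this section we assume \eqref{eq:standard} and the conclusions of
these lemmas. Put $\lambda=\min(c_1^2/6,\eps/12)$. Note that $e_0<1/2$.

To \emph{round} points of $[-1,1]^n$, take independent $\theta_i$ uniform on
$[-1,1]$ and map each point $m$ to the configuration $(\sign(m_i-\theta_i))_i$.
Its coordinates are independent and its mean is $m$. The same $\theta_i$ are used
for all points.

\begin{lemma}\label{lem:connect}
Let $0<a\le e_0-\eps$ and $\kappa>0$. Any two points of $[-1,1]^n$ with $h\le-a$
are joined by a polygon in $[-1,1]^n\cap\{h\le-a+\kappa\}$ whose number of edges
is bounded in terms of $\eps$ and $\kappa$.
\end{lemma}

\begin{proof}
Call the points $p$ and $q$. On the polygon $p,0,q$ we have $h\le0$. It suffices
to turn a polygon on which $h\le b$ into one on which
$h\le\max(-a+\kappa,\,b-\lambda c_1^2/2)$, multiplying the number of edges by at
most a constant.

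Let $r=\lambda c_1^2/30$. Subdivide the polygon until consecutive points differ by
at most $r^2/4$ in each coordinate, and round these points. If $x$ is the rounding
of $m$, then $\ip{Wm}{x-m}$ and $H(x-m)$ have mean zero and variance $O(n^2)$. So
we can choose the roundings $x^0,\ldots,x^k$ such that $h$ varies by $o(1)$ on
the segment from each point to its rounding, and $|x^i-x^{i+1}|\le r$. Let
$u^i=x^i_{U(x^i)}$ and $y^i=x^i-\lambda u^i$. The new polygon is
$p,x^0,y^0,\ldots,y^k,x^k,q$.

If $h(x^i)<-e_0+\eps/2$, then $h\le-e_0+\eps/2+3r+3\lambda\le-a$ on the edges at
$y^i$. Otherwise $\ip{u^i}{Wx^i}\ge c_1^2n^{3/2}$, and $h$ decreases along the
segment from $x^i$ to $y^i$. This settles the first two and the last two edges.
If both $x^i$ and $x^{i+1}$ are of the second kind, then on the edge from $y^i$
to $y^{i+1}$,
\[
h\le b+o(1)+3r-\lambda(c_1^2-3r)+\tfrac32\lambda^2\le b-\lambda c_1^2/2.
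\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:polygon}
Let $\sigma,\tau$ be configurations with
\begin{equation}\label{eq:reduced}
-e_0+\eps\le h(\tau),\qquad h(\tau)+\eps\le h(\sigma)\le-\eps .
\end{equation}
There are points $p_0=\sigma,p_1,\ldots,p_M=\tau$ with $M\le C$ such that
$\|p_l\|_\infty\le1-c$ for $0<l<M$, one of these inner points is a multiple of
$\zeta$, and
\[
\frac{d}{dt}\,h\big((1-t)p_l+tp_{l+1}\big)\le-c\qquad(0\le t\le1,\ 0\le l<M).
\]
The constants depend only on $\eps$.
\end{proposition}

\begin{proof}
Let $q_0=\sigma-\lambda\sigma_{U(\sigma)}$. The derivative of $h$ along the edge
from $\sigma$ to $q_0$ is at most $-\lambda c_1^2/2$. For a small constant
$\delta>0$, it is at most $-\lambda c_1^2/4$ along the edge from $\sigma$ to
$(1-\delta)q_0$.

Let $a=-h(q_0)$, so that $\eps\le a\le-h(\tau)$. By Lemma~\ref{lem:connect} there
is a polygon from $q_0$ through $\zeta$ to $\tau$, with a bounded number of
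edges, on which $h\le-a(1-\delta/2)$. Divide all its edges into the same large
number of equal parts. This gives points $q_0,\ldots,q_k$ with
$|q_{l+1}-q_l|\le C/k$. Define $\rho_l>0$ by
\[
h(\rho_lq_l)=-a(1-\delta)^{2-l/k}.
\]
Then $\rho_0=1-\delta$, $c\le\rho_l^2\le1-\delta/2$ and
$|\rho_{l+1}-\rho_l|\le C/k$. Along the edge from $\rho_lq_l$ to
$\rho_{l+1}q_{l+1}$, the function $h$ falls by at least $c/k$ and has second
derivative $O(k^{-2})$. For a large constant $k$, its derivative is thus at most
$-c/(2k)$ throughout. Finally, the derivative along the edge from $\rho_k\tau$ to
$\tau$ is at most $2\rho_k(1-\rho_k)h(\tau)$.
\end{proof}

A configuration may have no spins with small fields, so the two ends of the route
need separate treatment. Let $\nu(m)=\sum_i(1-|m_i|)$. The next lemma is proved
in subsection~\ref{sub:depart}.

\begin{lemma}\label{lem:depart}
Fix $\eps,A>0$. With high probability the following holds for all configurations
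$\sigma$ with $h(\sigma)\ge-e_0+\eps$ and all $V\in\mathcal V$ such that
$\|(W\sigma)_V\|$ and $\|(W\sigma_{U(\sigma)})_V\|$ are at most $A\sqrt{nd}$.
There is $m\in[-1,1]^n$ with
\[
m_V=\one_V,\qquad(Wm)_V=0,\qquad|m-\sigma|=o(1),\qquad\nu(m)\ge cn^{0.99},
\]
whose rounding is accessible from $\sigma$ with probability $1-o(1)$.
\end{lemma}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
We may assume $\eta\le0.08$. Let $\gamma=\eta/8$ and $M=\lceil n^{6\gamma}\rceil$.
Split the set where $\sigma$ and $\tau$ differ into parts $K_1,\ldots,K_M$,
possibly empty, of size at most $\lceil n/M\rceil$. Put $K_0=K_{M+1}=\emptyset$
and $z^l=\sigma^{K_1\cup\cdots\cup K_l}$. We adjust the points $z^l$ so that
their energies decrease.

Fix a set $U$ of $\lceil n^{0.6}\rceil$ spins. For $0<l<M$ and $i\in U$ let
\[
f_i^l=z_i^l\sum_{j\notin U\cup K_l\cup K_{l+1}}W_{ij}z_j^l,\qquad
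U_l^\pm=\{i\in U:\pm f_i^l\ge\sqrt n\}.
\]
Up to a negligible probability, all of the following hold: $|U_l^\pm|\ge|U|/10$;
$|g_i(z^l)-f_i^l|\le\sqrt n/4$; $|H(z^l)|\le n\ell$;
$\|Wz^l\|_\infty\le\sqrt n\,\ell$; every $|W_{ij}|\le\ell$; and the submatrix of
$W$ on $U$ has norm at most $3\sqrt{|U|}$.

Consider the configurations obtained from $z^l$ by flipping the first $s$
elements of $U_l^+$, or of $U_l^-$, for $0\le s\le\lceil\sqrt n\,\ell^2\rceil$.
Each such $y$ has $\|Wy\|_\infty\le\sqrt n\,\ell^4$. By \eqref{eq:flip}, the two
extreme choices change the energy by at least $n\ell^2$, in opposite directions.
So one of these configurations, $y^l$, satisfies
\[
\Big|H(y^l)-\Big(1-\frac lM\Big)H(\sigma)-\frac lMH(\tau)\Big|\le2\sqrt n\,\ell^4 .
\]
Put $y^0=\sigma$ and $y^M=\tau$. If $H(\sigma)-H(\tau)\ge n^{1/2+\eta}$, then
every pair $(y^{l-1},y^l)$ satisfies \eqref{eq:hyp}.

Apply Proposition~\ref{prop:near} with $z=z^l$, $J=U\cup K_l$ and
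$E=J\cup K_{l-1}\cup K_{l+1}$. The vectors $f^{l-1}$ and $f^l$ are
$\F$-measurable, and hence so is each of the $O(n\ell^4)$ possible choices of the
pair $(y^{l-1},y^l)$. A union bound over these choices and over $l$ gives
$y^0\to y^1\to\cdots\to y^M$, up to a negligible probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We may assume $\eps<e_0$. We work on the event that \eqref{eq:standard} and the
results of Sections~\ref{sec:block} and~\ref{sec:cube} hold for both $W$ and
$-W$, with the constants needed below. The only randomness left is the rounding.

\emph{Reduction.} The set $[h(\tau),h(\sigma)]\cap[-e_0+\eps/2,e_0-\eps/2]$
contains an interval of length $\eps/4$ lying on one side of zero. Replacing $W$
by $-W$ and exchanging $\sigma$ and $\tau$ if necessary, we take this interval to
be $[-a-\eps/4,-a]$ with $a\ge0$. Make greedy moves from $\sigma$ until
$h\le-a-\eps/16$, which Lemma~\ref{lem:unstable} allows. Make moves that raise
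the energy from $\tau$ until $h\ge-a-3\eps/16$, which is possible since
$\sum_ig_i=2H<0$. A flip changes $h$ by $o(1)$. After renaming $\eps/20$ as
$\eps$, we may therefore assume \eqref{eq:reduced}.

\emph{The route.} Take $p_0,\ldots,p_M$ from Proposition~\ref{prop:polygon}. For
$y\in[-1,1]^n$ we have $\sum_{V\in\mathcal V}\|(Wy)_V\|^2\le9n^2$. So a single
$V$ satisfies $\|(Wp_l)_V\|\le C\sqrt{nd}$ for all $l$, as well as the hypotheses
of Lemma~\ref{lem:depart} for $(W,\sigma)$ and for $(-W,\tau)$. Let $p_0'$ and
$p_M'$ be the two points given by that lemma. For $0<l<M$, obtain $p_l'$ from
$p_l$ by setting the coordinates in $V$ to $1$. The set
\[
B=\{i:|(Wp_l')_i|\ge n^{0.75}\text{ for some }l\}
\]
has $O(\sqrt n)$ elements.

Traverse each edge of the polygon $p_0',\ldots,p_M'$ in $\lceil n^{0.4}\rceil$
equal steps. Let $t_*$ be the time at which we reach the corner that comes from
the multiple of $\zeta$. Replace the coordinates in $B$ by those of $p_0'$ at
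times $t\le t_*$, and by those of $p_M'$ at later times. This changes each
coordinate of the field by $O(\sqrt{n\ell})$, and the field vector by
$O(n^{0.75})$ in norm. Call the resulting points $m_t$, and put
$\Delta_t=m_{t+1}-m_t$. They have the following properties.
\begin{itemize}
\item[(i)] $\Delta_t$ is $O(n^{-0.4})$ in each coordinate outside $B$. It
vanishes on $V$, and it vanishes on $B$ unless $t=t_*$.
\item[(ii)] $|(Wm_t)_i|\le2n^{0.75}$ for $i\notin B$, and
$\|Wm_{t_*}\|_\infty=O(\sqrt n\,\ell)$.
\item[(iii)] $H(m_t)-H(m_{t+1})\ge cn^{1.1}$.
\item[(iv)] $\nu(m_t)\ge cn^{0.99}$ and $\|(Wm_t)_V\|^2\le Cd\,\nu(m_t)$.
\end{itemize}
The second part of (ii) follows from Lemma~\ref{lem:hub} and \eqref{eq:standard}.
For (iii), write the difference as $-\ip{\Delta_t}{Wm_t}-H(\Delta_t)$, where
$H(\Delta_t)=O(n)$. The coordinates in $B$ contribute $O(n\ell)$ to the inner
product, by (i) and (ii). The rest is estimated by
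Proposition~\ref{prop:polygon}, since we have moved the points and the edge
directions by $o(1)$ in the norm $|\cdot|$. Property (iv) is clear on the inner
edges, where $\nu\ge cn$. At parameter $s$ along the first edge, before the
change on $B$, the field on $V$ has norm at most $Cs\sqrt{nd}$, while
$\nu\ge c(n^{0.99}+sn)$ by concavity. The last edge is symmetric.

\emph{Rounding the route.} Let $X_t$ be the rounding of $m_t$, and write
$X_{t+1}=X_t^{K_t}$. Let $F_t$ be the set of $i$ for which $|\theta_i|$ exceeds
both $|m_{t,i}|$ and $|m_{t+1,i}|$. The sets $F_t$, $K_t$ and $V$ are disjoint.
Given all the $|\theta_i|$ and the signs of the $\theta_i$ outside $F_t$, the set
$K_t$ and the spins of $X_t$ outside $F_t$ are determined, and $X_t$ is uniform
on $F_t$. We check that the hypotheses of Proposition~\ref{prop:block}, including
\eqref{eq:regular}, hold with probability $1-O(n^{-1/2})$ for a constant $A$.

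By (i), (iv) and Chernoff's bound, $|K_t|=O(n^{0.6})$ and
$|F_t|\ge\nu(m_t)/2\ge n^{0.98}$.

Next, $H(X_t)-H(X_{t+1})=-\frac12\ip{X_{t+1}-X_t}{W(X_{t+1}+X_t)}$ has mean
$H(m_t)-H(m_{t+1})$, because $W$ has zero diagonal. Centering both arguments, we
find that its variance is at most
\[
C\sum_i|\Delta_{t,i}|\Big((W(m_t+m_{t+1}))_i^2+\sum_jW_{ij}^2\Big)
+C\|W\Delta_t\|^2=O(n^{1.6}).
\]
So (iii) and Chebyshev's inequality give the first condition in
\eqref{eq:regular}.

By (i) and (ii), $\sum_{i\in K_t}(Wm_t)_i^2$ is a sum of independent terms
bounded by $4n^{1.5}$, with mean $O(n^{1.6})$. By Hoeffding's inequality,
$\|W(X_t-m_t)\|_\infty=O(\sqrt{n\ell})$. With Chernoff's bound, these facts give
the second condition.

Finally, $\|(W(X_t-m_t))_V\|$ has second moment at most $4d\,\nu(m_t)$, by
\eqref{eq:standard}. It is a convex $3\sqrt n$-Lipschitz function of $X_t$, so
its variance is $O(n)$ by the convex Poincar\'e inequality. With (iv), this gives
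the third condition.

Thus $X_t\to X_{t+1}$ with probability $1-O(n^{-1/2})$, and there are
$O(n^{0.4})$ steps. By Lemma~\ref{lem:depart}, with probability $1-o(1)$ the
first $X_t$ is accessible from $\sigma$, and $\tau$ is accessible from the last
one. Some rounding has all these properties, so $\sigma\to\tau$.
\end{proof}

\section{Auxiliary results}

\subsection{Recruiting spins}\label{sub:recruit}

\begin{proof}[Proof of Lemma \ref{lem:recruit}]
By a change of signs we may assume $z=\one$.

\emph{Step 1.} We extract $n_1=\lceil n^{1-0.6\gamma}\rceil$ spins outside $E$,
the \emph{candidates}, with the following law, up to a negligible error in total
variation. Their $b_j$ are uniform on $[-\sqrt n,\sqrt n]$. Their couplings with
$K$ and with each other are standard normal. All these variables are independent
of each other, of $\F$, and of the entries within $J$.

Examine $\lfloor n^{1-\gamma/2}\rfloor$ fixed spins outside $E$ in turn. Let $E'$
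consist of $E$ and the spins already examined, and put $n'=n-|E'|$. We keep
exposed the entries within $E'$ and the sums $r_i=\sum_{k\notin E'}W_{ik}$ for
$i\in E'$. Up to a negligible probability $|r_i|\le\sqrt n\,\ell$ throughout, so
that $\mu=r/n'$ has norm at most $n^{-\gamma/5}$.

For the next spin $j$, the vector $y=(W_{ij})_{i\in E'}$ is conditionally normal
with mean $\mu$ and covariance $(1-1/n')\mathrm{Id}$. Moreover
$2b_j-\sum_{i\in E'}x_iy_i$ is an independent centered normal variable of
variance $n'-1$. Compare the law of $(y,b_j)$ with the product $\pi$ of the
standard Gaussian law and the uniform law on $[-\sqrt n,\sqrt n]$. On the set
\[
|b_j|\le\sqrt n,\qquad|\ip\mu y|\le1,\qquad\|y\|^2\le n,\qquad
\Big|\sum_{i\in E'}x_iy_i\Big|\le\sqrt n ,
\]
the ratio $D$ of the true density to that of $\pi$ is at least an absolute
constant $c_0$. The complement of this set has negligible measure under $\pi$.
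On this set keep $j$ with probability $c_0/D$, and otherwise discard it. Given
the past, $j$ is kept with probability at least $c_0/2$, and the law of its data,
if it is kept, is $\pi$ up to a negligible error. Take the first $n_1$ spins that
are kept.

\emph{Step 2.} We use the following property of Poisson processes
\cite[Section 4]{PT}. Let $(\chi_j,h_j)$ be a Poisson process with intensity
$\pi\otimes dh$ on $\Omega\times(0,\infty)$, and let $f$ be a probability density
with respect to $\pi$. Then $\mathsf e=\min_jh_j/f(\chi_j)$ is standard
exponential, and the minimizing $\chi_j$ has density $f$. The other points, with
heights lowered by $\mathsf ef(\chi_j)$, form a Poisson process with the same
intensity. These three objects are independent.

Now let $\pi$ be the law of $\chi=(b,(w_i)_{i\in K},y_1,\ldots,y_{9N})$, where
$b$ is uniform on $[-\sqrt n,\sqrt n]$, the other coordinates are standard
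normal, and all are independent. We read $y_t$ as the coupling with the $t$-th
recruit.

Condition each named law on the event that its density is at most $n^{\gamma/4}$
and $|\sum_{i\in S}w_{ij}|\le\sqrt n/2$. Since $|S|\le10N$, this changes the law
of the procedure negligibly. The law required of the $t$-th recruit then has a
density $f_t$ with respect to $\pi$. This density does not depend on $y_t,
y_{t+1},\ldots$. It is bounded by $Cn^{\gamma/4}\sqrt{nN}$, and it vanishes
unless $b+\sum_{i\in S}w_i$ lies in the prescribed window of length $N^{-1/2}$.

Apply the Poisson property with $f_1,f_2,\ldots$ in turn. The selected points
$j_1,j_2,\ldots$ have the law required by the procedure. Define the coupling of
$j_t$ with each point $j$ not yet selected to be the coordinate $y_t$ of
$\chi_j$, and fill in the remaining couplings independently. The choice of $j_t$
does not look at the coordinates $y_t,y_{t+1},\ldots$. So the $n_1$ lowest points
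of the original process, with these couplings, have the law of the candidates in
Step~1. It remains to check that all selected points are among them.

The original height of $j_t$ is $\sum_{s\le t}\mathsf e_sf_s(\chi_{j_t})$. Up to a
negligible probability, all $\mathsf e_s\le\ell^2$. Fix the history before the
$t$-th recruitment and let $\chi$ have law $\pi$. Along the recruitments to one
side, the sums $b+\sum_{i\in S}w_i$ form a Gaussian random walk whose steps have
variance at least one. After any visit to the window, the expected number of
further visits is at most $\sum_{r\le9N}(2\pi rN)^{-1/2}\le3$. So the number of
visits has an exponential tail, and exceeds $\ell^2$ with negligible probability.
As $f_t\le n$, the same is true for $\chi_{j_t}$.

Hence all selected heights are at most
$C\ell^4n^{1-3\gamma/4}\le n^{1-0.7\gamma}$. Up to a negligible probability,
fewer than $n_1$ points lie below this height.
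\end{proof}

\subsection{Leaving a vertex of the cube}\label{sub:depart}

\begin{proof}[Proof of Lemma \ref{lem:depart}]
Let $\rho=n^{-0.01}$ and $a=c_1/2$, and write $W_{kV}=(W_{kj})_{j\in V}$. By the
Vapnik-Chervonenkis inequality, with high probability, for every $V$ and every
unit vector $y\in\R^V$, at most $an/4$ indices $k\notin V$ have
$|\ip{W_{kV}}y|\le a/4$. Let $U'\subset[n]\setminus V$ with $|U'|\ge an/2$. Then
$\sum_{k\in U'}|\ip{W_{kV}}y|\ge a^2n/16$ for all such $y$. By separation,
\begin{equation}\label{eq:ball}
\Big\{\sum_{k\in U'}t_kW_{kV}:|t_k|\le1\Big\}\supset
\{y\in\R^V:\|y\|\le a^2n/16\}.
\end{equation}

We first show how to prescribe the field on $V$. Let $x$ be a configuration, and
let $U\subset[n]\setminus V$ satisfy $|U|\ge an$, $g_k(x)\ge a\sqrt n$ on $U$, and
$\|(Wx_U)_V\|=o(n)$. Let $f\in\R^V$ satisfy $\|f-(Wx)_V\|=O(\sqrt{nd})$. We claim
that there is a point $m$ in
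\[
\mathcal A=\{m:\ m_k=x_k\text{ for }k\notin U,\
0\le1-m_kx_k\le3\rho\text{ for }k\in U\}
\]
with $(Wm)_V=f$ and $\nu(m)\ge a\rho n/2$, whose rounding is accessible from $x$
with probability $1-o(1)$.

Let $\psi_k:\mathcal A\to[0,1]$ be continuous, equal to $1$ where
$|(W(m-x))_k|\le a\sqrt n/4$, and equal to $0$ where $|(W(m-x))_k|\ge a\sqrt n/2$.
Since $\|W(m-x)\|\le9\rho n$, only $O(\rho^2n)$ indices have $\psi_k(m)<1$.
Define
\[
\Gamma(m)=\{m'\in\mathcal A:\ (Wm')_V=f,\ \
\rho\psi_k(m)\le1-m_k'x_k\le3\rho\psi_k(m)\text{ for }k\in U\}.
\]
This set is not empty. Indeed, the choice $1-m_k'x_k=2\rho\psi_k(m)$ misses $f$
by $O(\sqrt{nd})+o(\rho n)+O(\rho^2n)=o(\rho n)$ in norm. By \eqref{eq:ball}, the
error can be removed by changing the coordinates with $\psi_k(m)=1$ by at most
$\rho$ each. The map $\Gamma$ has convex values and a closed graph, so Kakutani's
theorem gives $m\in\Gamma(m)$.

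Flip the spins where the rounding of $m$ differs from $x$ at independent uniform
times in $[0,1]$. Suppose that $k$ is flipped at time $s$. The other spins are
then independent with mean $x+s(m-x)$. As $\psi_k(m)>0$, the mean of $g_k$ at
this moment is at least $a\sqrt n/2$. Its variance is $O(\rho n)$ and its
summands are $O(\sqrt\ell)$. By Bernstein's inequality, all flips are greedy with
probability $1-o(1)$. This proves the claim.

We apply the claim twice. Let $S=\{j\in V:\sigma_j=-1\}$. First take $x=\sigma$,
$U=U(\sigma)\setminus V$ and
\[
f_j=-\sqrt n-2\sum_{i\in S,\ i<j}W_{ij}.
\]
The hypotheses hold by \eqref{eq:standard}. Choose a rounding $X$ that is
accessible from $\sigma$, differs from it in $O(\rho n)$ places, and satisfies
$|(WX)_j-f_j|<\sqrt n$ on $V$. By the choice of $f$, flipping $S$ in increasing
order is a sequence of greedy moves from $X$. It leads to a configuration $x$
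with $x_V=\one_V$, $\|(Wx)_V\|=O(\sqrt{nd})$ and $\|x-\sigma\|^2=O(\rho n)$.

For the second application take this $x$ and $f=0$, and let $U$ consist of those
$k\in U(\sigma)\setminus V$ with $x_k=\sigma_k$ and $g_k(x)\ge a\sqrt n$. This set
omits $O(\rho n)$ elements of $U(\sigma)$, so the hypotheses hold again. The
resulting point $m$ has all the stated properties.
\end{proof}

\subsection{Two estimates on the landscape}\label{sub:estimates}

\begin{proof}[Proof of Lemma \ref{lem:unstable}]
We adapt the computation of \cite[Section 2]{ADLO}. Assume $\eps<e_0$. For a
fixed configuration $x$, the vector $-g(x)$ is centered normal with covariance
$(n-2)\mathrm{Id}+\one\one^T$. So $G=-g(x)/\sqrt{n-2}$ has density at most
$\exp\big((\sum_iG_i)^2/(4(n-1))\big)$ with respect to the standard Gaussian law.

Suppose that $x$ violates the conclusion and that $\|W\|\le3\sqrt n$. Then
$\|g(x)\|\le3n$, and by the Cauchy-Schwarz inequality the negative parts of the
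$G_i$ satisfy $\sum_iG_i^-\le5\sqrt{c_1}\,n$. Put $y=2e_0-\eps/2$. Since
$\sum_ig_i(x)=2H(x)$, we also have $|\sum_iG_i|\le yn$ if $c_1$ is small.

Let $\lambda<0$ attain the supremum in the definition of $R(y)$, and let $\xi$ be
standard normal. For any $t>0$, the two inequalities for $G$ hold with
probability at most
\[
\exp\Big(\frac{y^2n^2}{4(n-1)}-\lambda yn+5t\sqrt{c_1}\,n\Big)
\Big(\EXP e^{\lambda\xi-t\xi^-}\Big)^n .
\]
As $t\to\infty$, the expectation tends to $e^{\lambda^2/2}\Phi(\lambda)$. Recall
that $R(y)<0$. For $t$ large and then $c_1$ small, the bound is at most
$2^{-n}e^{nR(y)/2}$. A union bound over $x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hub}]
Use the usual sequential choice $\zeta_1=1$ and
$\zeta_j=-\sign\sum_{i<j}W_{ij}\zeta_i$. Then
$H(\zeta)=-\sum_j\sqrt{j-1}\,|\xi_j|$ with independent standard normal $\xi_j$.
So $h(\zeta)\to-\frac23\sqrt{2/\pi}<-1/2$ in probability.

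Fix $i$. The terms $W_{ij}\zeta_j$ with $j<i$ are independent standard normal
variables. For $j>i$, condition on the entries within $[j-1]$. The term
$W_{ij}\zeta_j$ then has absolute value $|W_{ij}|$ and mean at most
$(j-1)^{-1/2}$ in absolute value. These means add up to at most $2\sqrt n$. The
tail bound for martingales with sub-Gaussian increments, and a union bound over
$i$ and $I$, complete the proof.
\end{proof}

\appendix
\section{Traps}

We justify the remark on the optimality of $e_0$ made in the introduction.

\begin{lemma}
For all $\gamma,\eps>0$ there is $\delta>0$ such that the following holds with
high probability. If $g_i(\sigma)\le-\gamma\sqrt n$ for all but $\delta n$ spins
and $\sigma\to\tau$, then $H(\tau)\ge H(\sigma)-\eps n^{3/2}$.
\end{lemma}

\begin{proof}
Fix $r\in(0,1)$. By a union bound, with high probability
$|h(\sigma_S)|\le2r^{3/2}\sqrt{\log(2e/r)}$ for all $\sigma$ and all $S$ of size
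$\lceil rn\rceil$. For $\sigma$ as in the statement, \eqref{eq:flip} and
$\|g(\sigma)\|\le3n$ give
\[
h(\sigma^S)-h(\sigma)\ge2\gamma(r-\delta)-6\sqrt\delta-8r^{3/2}\sqrt{\log(2e/r)}.
\]
Choose $r\le\eps^2/36$ and then $\delta$ so small that the right side is
positive. No greedy path from $\sigma$ can then reach Hamming distance
$\lceil rn\rceil$. Hence $|h(\tau)-h(\sigma)|\le6\sqrt r\le\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADLO} L.~Addario-Berry, L.~Devroye, G.~Lugosi, and R.~I. Oliveira.
Local optima of the Sherrington-Kirkpatrick Hamiltonian.
\emph{J. Math. Phys.}, 60:043301, 2019.

\bibitem{ABPW} O.~Angel, S.~Bubeck, Y.~Peres, and F.~Wei.
Local max-cut in smoothed polynomial time.
In \emph{Proceedings of the 49th ACM Symposium on Theory of Computing}, 2017.

\bibitem{BBS} J.~Berestycki, \'E.~Brunet, and Z.~Shi.
Accessibility percolation with backsteps.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 14, 2017.

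\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{BM} A.~J. Bray and M.~A. Moore.
Metastable states, internal field distributions and magnetic excitations in spin
glasses. \emph{J. Phys. C}, 14:2629, 1981.

\bibitem{DGZ} Y.~Dandi, D.~Gamarnik, and L.~Zdeborov\'a.
Maximally-stable local optima in random graphs and spin glasses: phase
transitions and universality. arXiv:2305.03591, 2023.

\bibitem{HM} P.~Hegarty and A.~Martinsson.
On the existence of accessible paths in various models of fitness landscapes.
\emph{Ann. Appl. Probab.}, 24, 2014.

\bibitem{HSFK} S.~Hwang, B.~Schmiegelt, L.~Ferretti, and J.~Krug.
Universality classes of interaction structures for NK fitness landscapes.
\emph{J. Stat. Phys.}, 172, 2018.

\bibitem{KO} J.~Krug and D.~Oros.
Evolutionary accessibility of random and structured fitness landscapes.
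arXiv:2311.17432, 2023.

\bibitem{Li} L.~Li.
Phase transition for accessibility percolation on hypercubes.
\emph{J. Theoret. Probab.}, 31, 2018.

\bibitem{Ma} A.~Martinsson.
Accessibility percolation and first-passage site percolation on the unoriented
binary hypercube. arXiv:1501.02206, 2015.

\bibitem{PT} S.~Popov and A.~Teixeira.
Soft local times and decoupling of random interlacements.
\emph{J. Eur. Math. Soc.}, 17, 2015.

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick.
Solvable model of a spin-glass.
\emph{Phys. Rev. Lett.}, 35:1792--1796, 1975.

\end{thebibliography}

\end{document}
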